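# Margin-Adaptive Global Convergence of Average Reward Constrained MDPs with General Policy Parameterization: Beyond $T^{-1/2}$ and $\sqrt{\epsilon_{\mathrm{bias}}}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider average reward Constrained Markov Decision Processes (CMDPs) with general policy parameterization. After $T$ transitions, the best known bounds on the expected optimality gap and constraint violation are $\tilde{\mathcal O}(\sqrt{\epsilon_{\mathrm{bias}}}+T^{-1/2})$ plus a critic error, where $\epsilon_{\mathrm{bias}}$ is the approximation error of the policy class. We give an algorithm that retains this guarantee and improves both terms on regular instances. Suppose that the Lagrangian action gaps have margin exponent $\alpha$, the reward–cost frontier has curvature exponent $\gamma$, the distribution mismatch is bounded, and the approximation bound holds near the optimal multiplier. Then the gap is
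$$\mathcal O\Big(\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}\Big)+\tilde{\mathcal O}\Big(T^{-\frac{1+\min\{\alpha,\gamma\}}2}\Big),$$
and the constraint holds exactly in expectation once $\epsilon_{\mathrm{bias}}$ and $1/T$ are below fixed thresholds. For $\alpha=\gamma=1$ the rate is $\tilde{\mathcal O}(1/T)$. The algorithm knows neither exponent. For all $\alpha,\gamma\in(0,1]$ we prove lower bounds that match both terms up to logarithmic factors.

## 1 Introduction

Many applications of Reinforcement Learning (RL) require an agent to maximize its long-run reward while respecting a safety or resource budget. Average reward CMDPs model this requirement. When the state space is large, they are usually solved by applying Natural Policy Gradient (NPG) steps to a parameterized policy while adjusting a Lagrange multiplier.

Satheesh et al. (2026) analyzed such a method with a neural critic of width $m$ and approximation error $\epsilon_{\mathrm{app}}$. Their main theorem bounds the expected gap and violation by $\tilde{\mathcal O}(\sqrt{\epsilon_{\mathrm{bias}}}+\sqrt{\epsilon_{\mathrm{app}}}+T^{-1/4}+m^{-1/4})$. Naskar and Aggarwal (2026) improved the rate to $\tilde{\mathcal O}(T^{-1/2})$.

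Two limitations remain. First, $T^{-1/2}$ is a worst-case rate, and these bounds do not improve when near-ties between actions are rare. Second, the floor $\sqrt{\epsilon_{\mathrm{bias}}}$ can be uninformative. For unconstrained problems, Naskar et al. (2026) showed that the usual assumptions, imposed at every parameter, already place the initial policy within this floor. This leads to our question:

> *Can one algorithm retain the worst-case guarantee for average reward CMDPs with general parameterization, while going below both $T^{-1/2}$ and $\sqrt{\epsilon_{\mathrm{bias}}}$ at the best rate that the instance's margin and curvature allow?*

**Table 1.** Expected errors after $T$ transitions, without constants and logarithms. The last two rows assume that $\epsilon_{\mathrm{bias}}$ and $1/T$ are below fixed thresholds.

| Reference | Optimality gap | Violation | Additional conditions |
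|---|---|---|---|
| Satheesh et al. (2026) | $\sqrt{\epsilon_{\mathrm{bias}}}+\sqrt{\epsilon_{\mathrm{app}}}+T^{-1/4}+m^{-1/4}$ | same as gap | neural critic assumptions |
| Naskar and Aggarwal (2026) | $\sqrt{\epsilon_{\mathrm{bias}}}+\sqrt{\epsilon_{\mathrm{app}}}+T^{-1/2}$ | same as gap | neural critic assumptions, finite $\mathcal S$ |
| Theorem 5(i) | $\sqrt{\epsilon_{\mathrm{bias}}}+T^{-1/2}$ | same as gap | none |
| **Theorem 5(ii)** | $\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}+T^{-\frac{1+\min\{\alpha,\gamma\}}2}$ | $\le0$ | Assumptions 6–8 |
| **Corollary 6** | $\epsilon_{\mathrm{bias}}+e^{-\log^{3/2}T}$ | $\le0$ | finite $\mathcal S$, generic $(r,c)$ |

### 1.1 Challenges and Contributions

There are three obstacles. First, margin arguments normally act greedily on an estimate that is accurate for every action. The transferred approximation assumption controls only the actions of an optimal policy, so no such estimate is available. Second, the NPG iterates themselves can stay $\sqrt{\epsilon_{\mathrm{bias}}}$ away from optimal. Third, the cost of a policy can be measured only to accuracy $T^{-1/2}$, and enforcing feasibility with a safety margin loses that much reward.

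We address the first two by taking, at each state, the *plurality vote* of the NPG iterates. We keep the NPG regret inequality pointwise in the state and pass it through two Poisson equations. This bounds the action gap of the vote by a small uniform term plus a term that is small in $L^2$. We address the third by computing two nearly Pareto-optimal policies on opposite sides of the constraint. We then mix them with a weight whose bias decays faster than any power of $T$.

The improvement requires regularity, and some such requirement is unavoidable. Theorem 7 shows that our exponents are optimal, and that neither exponent $1/2$ can be improved under Assumptions 1–5 alone.

## 2 Related works

**Average Reward CMDPs with General Parameterization:** Bai et al. (2024) obtained the rate $\tilde{\mathcal O}(T^{-1/5})$, and Xu et al. (2025) obtained $\tilde{\mathcal O}(T^{-1/2})$ with a linear critic. Satheesh and Aggarwal (2026) treated unichain models. The two neural critic papers in Table 1 are closest to ours. We also use the exploratory compatible regression of Naskar et al. (2026), which includes ordinary NPG as a special case. Estimating the update from rollouts, so that no critic error appears, is an existing technique and is not our contribution.

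**Fast Rates:** The margin condition is due to Mammen and Tsybakov (1999). The exponents that convert uniform and $L^2$ errors into excess risk are those of Audibert and Tsybakov (2007). Farahmand (2011) and Hu et al. (2021) used action gaps for greedy policies in unconstrained RL. Jiang and Ye (2024) proved instance-dependent $\tilde{\mathcal O}(1/\epsilon)$ sample complexity for tabular CMDPs by re-solving a linear program. Li and Ye (2022) used dual curvature in online linear programming. We know of no earlier margin-dependent rate for average reward CMDPs with general parameterization.

**Techniques:** Statewise regret goes back to Even-Dar et al. (2009), and our starting inequality is the NPG regret argument of Agarwal et al. (2021). Second-moment bounds for majority votes are familiar in classification (Lacasse et al., 2006). Mixing two Lagrangian solutions to meet a constraint is classical (Beutler and Ross, 1985).

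## 3 Formulation

The CMDP has a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$, a kernel $P$, a reward $r(s,a)\in[0,1]$ and a cost $c(s,a)\in[-1,1]$. A stationary policy $\pi$ induces a state kernel $P^\pi$. The learner observes a single trajectory.

**Assumption 1 (Ergodicity).** Every stationary $\pi$ has a stationary distribution $d^\pi$. For some integer $\tau$, $\|(P^\pi)^\tau(s,\cdot)-d^\pi\|_{\mathrm{TV}}\le1/4$ for all $\pi$ and $s$.

Consequently,
$$\|(P^\pi)^t(s,\cdot)-d^\pi\|_{\mathrm{TV}}\le2^{-\lfloor t/\tau\rfloor}.\tag{1}$$
Let $\nu^\pi(ds,a)=d^\pi(ds)\pi(a|s)$, and write $d(h)=\int h\,\mathrm dd$ for the mean of $h$ under a distribution $d$. For a bounded function $f(s,a)$, define
$$J_f(\pi)=\mathbb E_{\nu^\pi}f,\qquad V_f^\pi(s)=\sum_{t\ge0}\mathbb E_\pi\big[f(s_t,a_t)-J_f(\pi)\mid s_0=s\big],$$
together with $Q_f^\pi=f-J_f(\pi)+PV_f^\pi$ and $A_f^\pi=Q_f^\pi-V_f^\pi$. By (1), these functions are $\mathcal O(\tau\|f\|_\infty)$ and $d^\pi(V_f^\pi)=0$. Stationarity gives the performance difference identity
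$$J_f(\pi')-J_f(\pi)=\mathbb E_{\nu^{\pi'}}A_f^\pi.\tag{2}$$
A subscript $\lambda$ refers to $f=r+\lambda c$, and $L_\lambda=J_r+\lambda J_c$ is the Lagrangian.

Let $\pi^*$ maximize $J_r$ subject to $J_c\ge0$, and put $J^*=J_r(\pi^*)$. The learner has a policy class $\{\pi_\theta:\theta\in\mathbb R^d\}$ with score $\psi_\theta=\nabla_\theta\log\pi_\theta$.

**Assumption 2 (Slater Condition).** Some policy in the class has $J_c\ge\delta$, where $\delta\in(0,1)$. We set $\Lambda=2/\delta$.

A *mixture* $\mathfrak m$ is a finitely supported distribution over stationary policies, and $J_f(\mathfrak m)$ is the corresponding average. The set of occupancy measures is convex, so mixtures attain the same values as stationary policies. Define the *frontier* and the dual function by
$$p(v)=\sup\{J_r(\mathfrak m):J_c(\mathfrak m)\ge v\},\qquad D(\lambda)=\sup_\pi L_\lambda(\pi).$$
The function $p$ is concave and nonincreasing, with $p(0)=J^*\le1$ and $p(\delta)\ge0$. Let $-\lambda^*$ be a supergradient of $p$ at $0$, so that $p(v)\le J^*-\lambda^*v$ and $0\le\lambda^*\le1/\delta$. For every mixture and every $\lambda\ge0$,
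$$L_\lambda(\mathfrak m)-J^*\le(\lambda-\lambda^*)J_c(\mathfrak m),\tag{3}$$
$$p(v)+\lambda v\le D(\lambda),\qquad p(v)\ge J^*-\max\{v,0\}/\delta\quad(v\le\delta).\tag{4}$$

For a random output $\hat{\mathfrak m}$, we measure
$$\mathrm{Gap}=\mathbb E[J^*-J_r(\hat{\mathfrak m})],\qquad\mathrm{Vio}=\mathbb E[-J_c(\hat{\mathfrak m})].$$
The earlier theorems in Table 1 bound exactly these quantities, with $\hat{\mathfrak m}$ uniform over their iterates.

Finally, fix a sampling policy $\beta_\theta$ for each $\theta$, and define
$$F(\theta)=\mathbb E[\psi_\theta\psi_\theta^\top],\qquad\omega^*_{\theta,\lambda}=F(\theta)^{-1}\mathbb E[\psi_\theta A_\lambda^{\pi_\theta}],$$
where $s\sim d^{\pi_\theta}$ and $a\sim\beta_\theta(\cdot|s)$. For $\beta_\theta=\pi_\theta$, these are the Fisher matrix and the NPG direction.

## 4 Algorithm

With the constants $G_1$ and $\mu$ of Section 5, set
$$\ell=\lceil\log^2T\rceil,\quad n=\tau\ell,\quad H=\lceil G_1^2\ell/\mu\rceil,\quad K=\lfloor T/(70\ell Hn)\rfloor,$$
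$$W=2H(n+1)(1+\Lambda)/G_1,\quad\sigma=\sqrt{\ell/K},\quad u=4\sigma,\quad\zeta=e^{-\log^{3/2}T}.$$
If no bound on $\tau$ is known, take $n=\lceil\log T\rceil\ell$. All results then hold once $\log T\ge\tau$.

### 4.1 Natural Policy Gradient Estimation

One sample at $(\theta,\lambda)$ is collected as follows. Run $\pi_\theta$ for $n$ steps, reaching a state $s$. Play $a\sim\frac12(\beta_\theta+\pi_\theta)(\cdot|s)$, and then follow $\pi_\theta$ for $n$ more steps. Let $R$ be the sum of $r+\lambda c$ over these last $n+1$ steps. Put
$$\chi(s,a)=\beta_\theta(a|s)\psi_\theta(s,a)-\pi_\theta(a|s)\sum_{a'}\beta_\theta(a'|s)\psi_\theta(s,a'),$$
$$\hat F=\sum_{a'}\beta_\theta(a'|s)\psi_\theta(s,a')\psi_\theta(s,a')^\top,\qquad\hat b=\frac{2\chi(s,a)R}{\beta_\theta(a|s)+\pi_\theta(a|s)}.$$
Starting from $\omega^0=0$, use $H$ consecutive samples to compute
$$\omega^{h+1}=\omega^h-G_1^{-2}(\hat F_h\omega^h-\hat b_h).\tag{5}$$
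The estimate of $\omega^*_{\theta,\lambda}$ is $\omega^H$.

### 4.2 Voting and Evaluation

A *call at $\lambda$* starts from $\theta_0$ and performs $K$ updates
$$\theta_{k+1}=\theta_k+\frac{\omega_k}{W\sqrt K},$$
where $\omega_k$ is the estimate (5) at $(\theta_k,\lambda)$. It returns two objects:

- the **average**, which is the uniform mixture of $\pi_{\theta_0},\dots,\pi_{\theta_{K-1}}$;
- the **vote**, which is the deterministic policy $s\mapsto\arg\max_a\sum_{k<K}\pi_{\theta_k}(a|s)$, with ties broken in a fixed order.

To *evaluate* a mixture, repeat the following $K$ times: draw a component, run it for $n$ steps, and record $(r,c)$ at its next step. The sample means are $\hat J_r$ and $\hat J_c$. Each call evaluates both of its outputs and stores the results. A convex combination of stored outputs is assigned the same combination of their estimates.

### 4.3 Dual Search

The routine $\mathrm{Bisect}(\text{kind},[\lambda_1,\lambda_2],v)$ uses either averages or votes. Write $\hat c(\lambda)$ for the stored cost estimate of the chosen kind at $\lambda$. The routine requires $\hat c(\lambda_2)\ge v$, and either $\hat c(\lambda_1)<v$ or $\lambda_1=0$. It returns a mixture, a multiplier and a slack $z\ge0$.

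- If $\lambda_1=0$ and $\hat c(0)\ge v$, it returns the output at $0$, the multiplier $0$, and $z=\hat c(0)-v$.
- Otherwise it halves the interval $\ell$ times, calling at each midpoint and maintaining $\hat c(\lambda_1)<v\le\hat c(\lambda_2)$. It returns the combination of the two endpoint outputs whose estimated cost is $v$, the multiplier $\lambda_1$, and $z=0$.

**Algorithm 1: Voted NPG with Debiased Mixing**

1. *Locate the multiplier.* Call at $0$ and $\Lambda$. If the average at $\Lambda$ has $\hat J_c<u$, return it. Otherwise compute $(\mathfrak m_0,\hat\lambda,z_0)=\mathrm{Bisect}(\text{average},[0,\Lambda],u)$.
2. *Bracket with votes.* For $w=2^{-\ell}\Lambda,2^{-\ell+1}\Lambda,\dots,\Lambda$, call at $\lambda_1=\max\{\hat\lambda-w,0\}$ and $\lambda_2=\min\{\hat\lambda+w,\Lambda\}$. Stop when the votes satisfy $\hat c(\lambda_2)\ge u$ and either $\hat c(\lambda_1)<-u$ or $\lambda_1=0$. If this never happens, return $\mathfrak m_0$.
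3. *Solve on both sides.* Compute $(\mathfrak m_\pm,\lambda_\pm,z_\pm)=\mathrm{Bisect}(\text{vote},[\lambda_1,\lambda_2],\pm u)$. If $\min_\pm\hat J_r(\mathfrak m_\pm)<\hat J_r(\mathfrak m_0)-\Lambda u$, return $\mathfrak m_0$.
4. *Debias.* Let $\mathfrak m(q)=\frac{1+q}2\mathfrak m_++\frac{1-q}2\mathfrak m_-$, and define $z(q)$ from $z_\pm$ in the same way. Set $q_0=0$. For $i<\ell$, evaluate $\mathfrak m(q_i)$ with fresh samples and set
$$q_{i+1}=\mathrm{clip}_{[-1,1]}\Big(q_i-\frac{\hat J_c(\mathfrak m(q_i))-z(q_i)-\zeta}{u}\Big).$$
Return $\mathfrak m(q_\ell)$.

There are at most $5\ell+4$ calls, each using at most $7HnK$ transitions. Step 4 uses at most $2\ell nK$. The total is at most $T$.

### 4.4 Key Algorithmic and Technical Novelties

**Voting.** The vote needs no estimate of the values of suboptimal actions. It generally lies outside the policy class, which allows it to pass the floor of that class.

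**Debiasing.** With overwhelming probability, Step 4 is a linear recursion. Its mean therefore converges geometrically, although its fluctuations remain of order $u$.

**Adaptivity.** The algorithm uses neither $\epsilon_{\mathrm{bias}}$ nor any quantity from Section 5.2. The tests in Steps 2 and 3 preserve the worst-case guarantee when regularity fails.

## 5 Assumptions

### 5.1 Policy Parameterization Assumptions

**Assumption 3 (Score and Initialization).** For every $(s,a)$, the map $\theta\mapsto\psi_\theta(s,a)$ is bounded in norm by $G_1$ and is $G_2$-Lipschitz. Also, $\pi_{\theta_0}(a|s)\ge\pi_{\min}>0$.

**Assumption 4 (Conditioning).** For some $\mu>0$, $F(\theta)\succeq\mu I$ for all $\theta$.

We call a policy $\pi'$ *compatible* if
$$\mathbb E_{\nu^{\pi'}}\big[(A_\lambda^{\pi_\theta}-\psi_\theta^\top\omega^*_{\theta,\lambda})^2\big]\le\epsilon_{\mathrm{bias}}\quad\text{for all }\theta\text{ and all }\lambda\in[0,\Lambda].\tag{6}$$

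**Assumption 5 (Transferred Approximation).** The policy $\pi^*$ is compatible.

With $\beta_\theta=\pi_\theta$, these are the policy assumptions of Satheesh et al. (2026), with $\log(1/\pi_{\min})$ in place of their initial KL divergence. Other choices of $\beta_\theta$ avoid the degeneracy found by Naskar et al. (2026). We make no assumption about a critic.

### 5.2 Regularity Assumptions

These assumptions are used only for the fast rates.

**Assumption 6 (Local Transfer).** For some $r_0\in(0,1]$, let $I=[\lambda^*-r_0,\lambda^*+r_0]\cap[0,\infty)$. Each $\lambda\in I$ has a compatible policy $\pi_\lambda^*$ such that $\Delta_\lambda:=-A_\lambda^{\pi_\lambda^*}\ge0$.

Thus $\pi^*_\lambda$ is Bellman optimal for $r+\lambda c$, and $\Delta_\lambda$ is its action gap. By (2),
$$g_\lambda(\pi):=D(\lambda)-L_\lambda(\pi)=\mathbb E_{\nu^\pi}\Delta_\lambda.\tag{7}$$

**Assumption 7 (Distribution Mismatch).** For all stationary $\pi,\pi'$, we have $d^\pi\le C_d\,d^{\pi'}$.

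Let $M_\lambda(t)=d^{\pi_\lambda^*}\{s:0<\Delta_\lambda(s,a)\le t\text{ for some }a\}$. Exact ties do not count toward $M_\lambda$.

**Assumption 8 (Margin and Curvature).** For some $\alpha>0$ and $v_0\in(0,\delta]$, one of the following holds.

- **(a)** $M_\lambda(t)\le C_mt^\alpha$ for all $\lambda\in I$ and $t>0$. Moreover, for some $\gamma>0$,
$$p(v)\ge J^*-\lambda^*v-C_p|v|^{1+\gamma}\qquad(|v|\le v_0).\tag{8}$$
- **(b)** $M_{\lambda^*}(t)\le C_mt^\alpha$ for all $t>0$, and $p$ is affine on $[-v_0,v_0]$. Then (8) holds with $C_p=0$, and we set $\gamma=\infty$.

Case (a) holds with $\alpha=\gamma=1$ when the nonzero action gaps have uniformly bounded densities and $p'$ is Lipschitz near $0$. Appendix D gives continuous-state examples with $\epsilon_{\mathrm{bias}}=0$ and an active constraint. Case (b) describes generic finite CMDPs.

## 6 Theoretical Analysis

Hidden constants depend only on the constants in the assumptions being used, on $|\mathcal A|$, and, in case (b), on $\lambda^*$. They do not depend on $T$ or $\epsilon_{\mathrm{bias}}$. We take $T$ larger than such a constant.

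A quantity is *negligible* if it is $\mathcal O(e^{-c_0\ell})$ for a constant $c_0>0$. It remains negligible after multiplication by any fixed power of $T$ or $1/\zeta$.

### 6.1 NPG Analysis

**Lemma 1 (Estimation Error).** Under Assumptions 1–4, the following hold conditionally on the past.

1. The estimate (5) satisfies $\|\omega^H\|\le W$, and $\|\mathbb E\omega^H-\omega^*_{\theta,\lambda}\|$ is negligible.
2. An evaluation has negligible bias, and its error exceeds $\sigma$ with negligible probability.

**Lemma 2 (Statewise Regret).** Under Assumptions 1–4, there is $\epsilon_T=\tilde{\mathcal O}(T^{-1/2})$ with the following property. Fix $\lambda\in[0,\Lambda]$ and a compatible $\pi'$. Except with negligible probability, a call at $\lambda$ satisfies
$$\frac1K\sum_{k<K}A_\lambda^{\pi_{\theta_k}}(s,a)\le\epsilon_T+e(s,a)\quad\text{for all }(s,a),\tag{9}$$
where $e\ge0$ and $\|e\|_{L^2(\nu^{\pi'})}\le\sqrt{\epsilon_{\mathrm{bias}}}+\zeta$.

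*Proof (Sketch).* We telescope $\log\pi_{\theta_k}(a|s)$ at a fixed pair $(s,a)$. Optimization and sampling errors go into $\epsilon_T$, and the approximation error goes into $e$. Appendix A proves both lemmas.

### 6.2 Analysis of the Vote

**Lemma 3 (Error of the Vote).** Let Assumptions 1, 2, 6 and 7 hold, and let $\lambda\in I$. Suppose that stationary policies $\pi_0,\dots,\pi_{K-1}$ satisfy $\frac1K\sum_kA_\lambda^{\pi_k}\le\epsilon_\infty+e$. Here $\epsilon_\infty>0$, $e\ge0$ is bounded, $\|e\|_{L^2(\nu^{\pi_\lambda^*})}\le\epsilon_2$, and $\varrho:=\epsilon_\infty+\epsilon_2\le1/2$. Then their vote $\hat\pi$ satisfies
$$g_\lambda(\hat\pi)\le|\mathcal A|C_d^2\varrho.\tag{10}$$
Moreover, for a constant $C_1$ and every $t\ge C_1\varrho\log(1/\varrho)$,
$$g_\lambda(\hat\pi)\le C_d\,tM_\lambda(t)+C_1\epsilon_2^2/t.\tag{11}$$

*Proof (Sketch).* The Poisson equation of $\pi_\lambda^*$ turns the hypothesis into a bound on the average value loss. The Poisson equations of the iterates then bound the average one-step loss. The vote loses at most $|\mathcal A|$ times as much at each state. See Appendix B.

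### 6.3 Global Convergence

**Lemma 4 (Debiasing).** Suppose that Step 4 starts with $|J_c(\mathfrak m_\pm)-z_\pm\mp u|\le\sigma$. Put $y(q)=J_c(\mathfrak m(q))-z(q)$. Conditionally on Steps 1–3, $|\mathbb E\,y(q_\ell)-\zeta|$ is negligible.

**Theorem 5 (Global Convergence).** Let Assumptions 1–5 hold, and let $\hat{\mathfrak m}$ be the output of Algorithm 1.

**(i)** Both $\mathrm{Gap}$ and $\mathrm{Vio}$ are at most $\sqrt{\epsilon_{\mathrm{bias}}}+\tilde{\mathcal O}(T^{-1/2})$.

**(ii)** Let Assumptions 6–8 also hold. There are constants $\epsilon_0>0$ and $T_0$ such that, for $\epsilon_{\mathrm{bias}}\le\epsilon_0$ and $T\ge T_0$,
$$\mathrm{Gap}\le\mathcal E:=\mathcal O\Big(\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}\Big)+\tilde{\mathcal O}\Big(T^{-\frac{1+\min\{\alpha,\gamma\}}2}\Big),\qquad\mathrm{Vio}\le0.$$
In addition, except with negligible probability,
$$J_r(\hat{\mathfrak m})\ge p(J_c(\hat{\mathfrak m}))-\mathcal E\qquad\text{and}\qquad J_c(\hat{\mathfrak m})\ge-2u.$$

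The last statement shows that the realized output is within $\mathcal E$ of the frontier. Expectation is needed only to center its position along the frontier.

*Proof (Sketch).* Curvature confines the search with votes to $I$. Lemma 3 places $\mathfrak m_\pm$ close to the frontier, and (8) places them close to its tangent at $0$. Lemma 4 removes the remaining linear term. See Appendix C.

For generic instances of the finite setting of Naskar and Aggarwal (2026), regularity need not be assumed.

**Corollary 6 (Generic Finite CMDPs).** Let Assumptions 1–5 hold, with $\mathcal S$ finite and every policy irreducible. Suppose that $\pi^*$ and $\lambda^*$ are unique; for fixed $P$, uniqueness fails only on a Lebesgue null set of pairs $(r,c)$. Then, for $\epsilon_{\mathrm{bias}}\le\epsilon_0$ and $T\ge T_0$, with instance-dependent constants,
$$\mathrm{Gap}=\mathcal O\big(\epsilon_{\mathrm{bias}}+e^{-\log^{3/2}T}\big),\qquad\mathrm{Vio}\le0.$$
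Suppose instead that we run Algorithm 1 with budget $\lceil e^{\log^{2/3}T}\rceil$ and execute its output until time $T$. Averaged over the policies used at all $T$ steps, the expected gap is $\mathcal O(\epsilon_{\mathrm{bias}})+T^{-1+o(1)}$ and the expected violation is at most $T^{-1+o(1)}$.

### 6.4 Lower Bound

**Theorem 7 (Optimality of the Exponents).** Fix $\alpha,\gamma\in(0,1]$. There are $c_1>0$ and values of the other constants in Assumptions 1–8, all depending only on $\alpha$ and $\gamma$, with the following property. For every $T\ge1$, every $\epsilon_{\mathrm{bias}}\in[0,1]$, and every algorithm that outputs a mixture after $T$ transitions, some instance satisfying these assumptions has
$$\max\{\mathrm{Gap},\mathrm{Vio}\}\ge c_1\Big(\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}+T^{-\frac{1+\min\{\alpha,\gamma\}}2}\Big).$$

*Proof (Sketch).* We hide, in turn, a shift of the reward, a shift of the cost, and many independent signs near the decision boundary. See Appendix D.

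## 7 Conclusion

On regular average reward CMDPs, a vote over NPG iterates followed by a debiased mixture improves both the statistical rate and the approximation floor. It also meets the constraint in expectation. The resulting exponents are minimax optimal for $\alpha,\gamma\in(0,1]$, and the same algorithm retains the $\tilde{\mathcal O}(T^{-1/2})$ guarantee without regularity.

## Appendix A. NPG Analysis

**Proof of Lemma 1.** We have $0\preceq\hat F\preceq G_1^2I$ and $\|\hat b\|\le2G_1(n+1)(1+\Lambda)$. Each step of (5) therefore increases the norm by at most $W/H$, so $\|\omega^h\|\le W$ for all $h\le H$.

Number the steps of the rollout so that $(s_0,a_0)=(s,a)$. Iterating the Bellman equation gives
$$\mathbb E[R\mid s,a]=(n+1)L_\lambda(\pi_\theta)+Q_\lambda^{\pi_\theta}(s,a)-\mathbb E[V_\lambda^{\pi_\theta}(s_{n+1})\mid s,a].$$
The last term is negligible by (1). The definition of $\chi$ gives
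$$\sum_a\chi(s,a)=0,\qquad\sum_a\chi(s,a)Q_\lambda^{\pi_\theta}(s,a)=\sum_a\beta_\theta(a|s)\psi_\theta(s,a)A_\lambda^{\pi_\theta}(s,a).$$
Given all earlier samples, the law of $s$ is within $2^{-\ell}$ of $d^{\pi_\theta}$. Hence the conditional means of $\hat F_h$ and $\hat b_h$ are $F(\theta)$ and $F(\theta)\omega^*_{\theta,\lambda}$, up to negligible errors. Taking expectations in (5) yields
$$\|\mathbb E\omega^{h+1}-\omega^*_{\theta,\lambda}\|\le(1-\mu/G_1^2)\,\|\mathbb E\omega^h-\omega^*_{\theta,\lambda}\|+\text{negligible}.$$
Since $\|\omega^*_{\theta,\lambda}\|=\mathcal O(1)$ and $H\mu/G_1^2\ge\ell$, the first claim follows.

In an evaluation, each record has conditional mean within $2^{1-\ell}$ of its target. By Azuma's inequality, the average of the centered records exceeds $\sigma/2$ in absolute value with probability at most $2e^{-K\sigma^2/32}=2e^{-\ell/32}$. This proves the second claim. ∎

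**Proof of Lemma 2.** Fix $(s,a)$, and abbreviate $\psi_k=\psi_{\theta_k}(s,a)$ and $\omega_k^*=\omega^*_{\theta_k,\lambda}$. Assumption 3 and $\|\omega_k\|\le W$ give
$$\log\pi_{\theta_{k+1}}(a|s)\ge\log\pi_{\theta_k}(a|s)+\frac{\psi_k^\top\omega_k}{W\sqrt K}-\frac{G_2}{2K}.$$
Summing over $k$ and using $\pi_{\theta_K}(a|s)\le1$, we obtain
$$\frac1K\sum_k\psi_k^\top\omega_k\le\epsilon':=\frac W{\sqrt K}\Big(\log\frac1{\pi_{\min}}+\frac{G_2}2\Big).$$
Define
$$Z(s,a)=\frac1K\sum_k\psi_k^\top(\omega_k^*-\omega_k),\qquad\bar e(s,a)=\frac1K\sum_k\big(A_\lambda^{\pi_{\theta_k}}(s,a)-\psi_k^\top\omega_k^*\big).$$
Then (9) holds with
$$\epsilon_T=\epsilon'+2G_1W\sigma,\qquad e=|\bar e|+[Z-2G_1W\sigma]_+.$$
By (6) and the triangle inequality, $\|\bar e\|_{L^2(\nu^{\pi'})}\le\sqrt{\epsilon_{\mathrm{bias}}}$ on every sample path.

By Lemma 1, $Z(s,a)$ is a negligible term plus an average of martingale differences bounded by $2G_1W$. Azuma's inequality gives $\Pr(Z(s,a)>2G_1W\sigma)\le e^{-\ell/8}$. Since $|Z|=\tilde{\mathcal O}(1)$, Fubini's theorem shows that $\mathbb E\|[Z-2G_1W\sigma]_+\|^2_{L^2(\nu^{\pi'})}$ is negligible. By Markov's inequality, this norm exceeds $\zeta$ with negligible probability. ∎

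## Appendix B. Analysis of the Vote

**Proof of Lemma 3.** Write $\pi'=\pi_\lambda^*$, $d'=d^{\pi'}$, $P'=P^{\pi'}$ and $\Delta=\Delta_\lambda$. For each $k$, put
$$l_k(s)=\sum_a\pi_k(a|s)\Delta(s,a),\qquad g_k=g_\lambda(\pi_k)=d^{\pi_k}(l_k),\qquad U_k=V_\Delta^{\pi_k}.$$
Bars denote averages over $k$. We have $l_k\ge0$ and $\|U_k\|_\infty=\mathcal O(1)$.

*Step 1: an inequality for $\bar U$.* By the definition of $\Delta$,
$$r+\lambda c=D(\lambda)-\Delta+V_\lambda^{\pi'}-PV_\lambda^{\pi'}.$$
It follows that $V_\lambda^{\pi_k}$ equals $V_\lambda^{\pi'}-U_k$ up to a constant. Hence
$$A_\lambda^{\pi_k}=g_k-\Delta+U_k-PU_k.$$
Average over $k$ and over $a\sim\pi'(\cdot|s)$, under which $\Delta$ has mean zero. With $e'(s)=\sum_a\pi'(a|s)e(s,a)$, this gives
$$\bar g+\bar U-P'\bar U\le\epsilon_\infty+e',\qquad\|e'\|_{L^2(d')}\le\epsilon_2.\tag{12}$$
Integrating against $d'$ yields $\bar g\le\varrho$.

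*Step 2: bounds on each $U_k$.* Let $N=\tau\lceil\log_2(1/\varrho)\rceil$. The Poisson equation of $\pi_k$ gives
$$U_k=\sum_{j<N}(P^{\pi_k})^j(l_k-g_k)+(P^{\pi_k})^NU_k.$$
By (1), the last term is uniformly $\mathcal O(\varrho)$. Using $l_k\ge0$ and $d'\le C_dd^{\pi_k}$, we get
$$U_k\ge-Ng_k-\mathcal O(\varrho),\qquad d'(U_k)\le NC_dg_k+\mathcal O(\varrho).\tag{13}$$

*Step 3: the one-step loss.* Let $\phi=\sum_{j<N}\big((P')^je'-d'(e')\big)$. The operator $h\mapsto(P')^jh-d'(h)$ has norm at most $2$ on $L^1(d')$ and at most $2\cdot2^{-\lfloor j/\tau\rfloor}$ on $L^\infty(d')$. By Riesz–Thorin interpolation, its norm on $L^2(d')$ is at most $2\cdot2^{-\lfloor j/\tau\rfloor/2}$. Summing over $j$ gives $\|\phi\|_{L^2(d')}\le7\tau\epsilon_2$.

Drop $\bar g\ge0$ from (12) and iterate $N$ times. Then (1) and (13) give
$$\bar U\le N\epsilon_\infty+Nd'(e')+\phi+(P')^N\bar U\le\phi+\mathcal O(N\varrho).$$
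The first bound in (13) also gives
$$l_k=g_k+U_k-P^{\pi_k}U_k\le(N+1)g_k+U_k+\mathcal O(\varrho).$$
Averaging over $k$, we obtain for a constant $C$ that
$$\bar l\le C\varrho\log(1/\varrho)+|\phi|.\tag{14}$$

*Step 4: the vote.* Let $X(s)=\Delta(s,\hat\pi(s))$. The voted action has average probability at least $1/|\mathcal A|$, and $\Delta\ge0$. Therefore $X\le|\mathcal A|\bar l$. By (7) and Assumption 7,
$$g_\lambda(\hat\pi)\le C_d\,d'(X)\le|\mathcal A|C_d\,d'(\bar l)\le|\mathcal A|C_d^2\,\bar g.$$
This proves (10).

Now let $t\ge2|\mathcal A|C\varrho\log(1/\varrho)$. On $\{X>t\}$, inequality (14) gives $X\le2|\mathcal A||\phi|$, and so $X\le X^2/t\le4|\mathcal A|^2\phi^2/t$. The set $\{0<X\le t\}$ has $d'$-measure at most $M_\lambda(t)$. Hence
$$d'(X)\le tM_\lambda(t)+196|\mathcal A|^2\tau^2\epsilon_2^2/t,$$
which proves (11). ∎

## Appendix C. CMDP Analysis

**Proof of Lemma 4.** The function $y$ is affine. By hypothesis, $y(q)=y(0)+\kappa uq$ with $|y(0)|\le u/4$ and $|\kappa-1|\le1/4$. Let $\xi_i$ be the error of the $i$-th evaluation. Before clipping, the next weight is
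$$(1-\kappa)q_i-\frac{y(0)+\xi_i-\zeta}u.$$
This lies in $[-1,1]$ whenever $|\xi_i|\le\sigma$, because $\zeta\le u/4$. Thus, except with negligible probability,
$$y(q_{i+1})-\zeta=(1-\kappa)\big(y(q_i)-\zeta\big)-\kappa\xi_i.$$
All terms are bounded, and $\mathbb E\xi_i$ is negligible. Therefore
$$|\mathbb Ey(q_{i+1})-\zeta|\le\tfrac14|\mathbb Ey(q_i)-\zeta|+\text{negligible}.$$
Iterating $\ell$ times proves the claim. ∎

**Proof of Theorem 5.** Put $\epsilon_2=\sqrt{\epsilon_{\mathrm{bias}}}+\zeta$ and $\rho=\epsilon_T+\epsilon_2$. Let $\mathcal G$ be the event that, in Steps 1–3, every evaluation is accurate to within $\sigma$ and the conclusion of Lemma 2 holds in every call for $\pi'=\pi^*$.

For part (ii), we require that conclusion for two further comparators in each call. These are $\pi_{\lambda^*}^*$ and $\pi_{\lambda'}^*$, where $\lambda'$ is the point of $I$ nearest to the multiplier of the call. All comparators are determined before the call begins. A union bound shows that $\mathcal G$ fails with negligible probability. We work on $\mathcal G$.

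By (2) and (9), the average $\bar{\mathfrak m}$ at $\lambda$ satisfies, for each of these comparators,
$$L_\lambda(\bar{\mathfrak m})\ge L_\lambda(\pi')-\rho.\tag{15}$$
In particular, $L_\lambda(\bar{\mathfrak m})\ge J^*-\rho$. Every output $(\mathfrak m,\lambda,z)$ of Bisect with target $v$ satisfies
$$|J_c(\mathfrak m)-z-v|\le\sigma,\qquad\lambda z=0,\tag{16}$$
and its components were computed at multipliers within $2^{-\ell}\Lambda$ of $\lambda$.

*Part (i).* If Step 1 returns the average at $\Lambda$, then $J_c\le2u$. By (15), its gap is at most $\rho+2\Lambda u$. By (3) and $\Lambda-\lambda^*\ge1/\delta$, its violation is at most $\delta\rho$.

Otherwise, (15) and (16) give
$$J_c(\mathfrak m_0)\ge3\sigma,\qquad J_r(\mathfrak m_0)\ge J^*-\rho-2^{-\ell}\Lambda-2\Lambda u.\tag{17}$$
If Step 4 is reached, the test in Step 3 and (16) give
$$J_r(\mathfrak m_\pm)\ge J_r(\mathfrak m_0)-\Lambda u-2\sigma,\qquad J_c(\mathfrak m_\pm)\ge-2u.$$
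The same bounds hold for every $\mathfrak m(q)$. In all cases both errors are at most $\rho+\mathcal O(u)$, which proves (i).

*Part (ii).* By the choice of $\epsilon_0$ and $T_0$, we may assume that $\rho$ and $u$ are smaller than any fixed positive constant.

*Step 1: the search stays in $I$.* Call an output computed at $\lambda$ *decisive* if its cost has the sign of $\lambda-\lambda^*$ and absolute value greater than $2u$. Consider a run of Bisect with target $\pm u$ in which every output with $|\lambda-\lambda^*|\ge x$ is decisive. An endpoint with $\hat c<v$ must lie below $\lambda^*+x$. An endpoint with $\hat c\ge v$ must lie above $\lambda^*-x$. Hence
$$\text{the returned multiplier is within }x+2^{-\ell}\Lambda\text{ of }\lambda^*.\tag{18}$$
This includes the case in which Bisect stops at $0$.

Define $\Gamma(x)=\max_{0\le v\le v_0}(xv-C_pv^{1+\gamma})$, which is nondecreasing and positive for $x>0$. In case (b), $\Gamma(x)=v_0x$. By (4) and (8),
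$$D(\lambda)\ge J^*+\Gamma(|\lambda-\lambda^*|)\qquad(\lambda\ge0).\tag{19}$$

Let $|\lambda-\lambda^*|\ge r_0/8$, and let $\lambda'$ be the nearest point of $I$. The affine function $t\mapsto L_t(\pi_{\lambda'}^*)$ is at most $J^*$ at $\lambda^*$ and at least $J^*+\Gamma(r_0/8)$ at $\lambda'$. Since $\lambda'$ lies between $\lambda^*$ and $\lambda$, the latter bound also holds at $\lambda$. By (3) and (15), the average at $\lambda$ satisfies
$$(\lambda-\lambda^*)J_c\ge\Gamma(r_0/8)-\rho,$$
so it is decisive. For every $\lambda\in I$, combining (3), (10) and (19) shows that the vote satisfies
$$(\lambda-\lambda^*)J_c\ge\Gamma(|\lambda-\lambda^*|)-|\mathcal A|C_d^2\rho.\tag{20}$$
Thus votes at $\lambda\in I$ with $|\lambda-\lambda^*|\ge r_0/8$ are also decisive.

In particular, Step 1 does not return early, and (18) gives $|\hat\lambda-\lambda^*|\le r_0/7$. The grid in Step 2 contains a width $w\in[r_0/3,2r_0/3)$. Its interval lies in $I$. The upper endpoint exceeds $\lambda^*+r_0/8$, and the lower endpoint is either $0$ or below $\lambda^*-r_0/8$. Step 2 therefore stops at this width or earlier, and every vote used in Step 3 is computed in $I$.

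*Step 2: the votes are nearly optimal.* In case (a), apply Lemma 3 to each component of $\mathfrak m_\pm$ at its own multiplier, with $\varrho=\rho$. Put $\tilde\lambda_\pm=\lambda_\pm$. Since $g_\lambda$ is $2$-Lipschitz in $\lambda$, passing to $\tilde\lambda_\pm$ adds only a negligible error.

In case (b), put $\tilde\lambda_\pm=\lambda^*$. By (20), votes in $I$ are decisive at distance at least $2|\mathcal A|C_d^2\rho/v_0$ from $\lambda^*$. By (18), the components of $\mathfrak m_\pm$ are therefore computed within $\mathcal O(\rho)$ of $\lambda^*$. Since
$$A_{\lambda^*}^\pi=A_\lambda^\pi+(\lambda^*-\lambda)A_c^\pi,$$
Lemma 3 applies at $\lambda^*$ with the same $\epsilon_2$ and with $\rho\le\varrho=\mathcal O(\rho)$. If $\lambda^*>0$, then $\lambda_\pm>0$ for small $\rho$, and so $z_\pm=0$.

In both cases $\tilde\lambda_\pm z_\pm=0$. Use (11) with
$$t=C_1\varrho\log(1/\varrho)+\epsilon_2^{2/(2+\alpha)}.$$
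We have $\rho\log(1/\rho)\le\epsilon_T\log(1/\epsilon_T)+\epsilon_2\log(1/\epsilon_2)$. Also, $\epsilon_2\log(1/\epsilon_2)=\mathcal O(\epsilon_2^{2/(2+\alpha)})$ because $\alpha>0$. The margin condition therefore gives
$$g_{\tilde\lambda_\pm}(\mathfrak m_\pm)\le E:=\mathcal O\Big(\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}\Big)+\tilde{\mathcal O}\Big(T^{-\frac{1+\alpha}2}\Big).\tag{21}$$
Write $y_\pm=J_c(\mathfrak m_\pm)-z_\pm$, so that $|y_\pm|\le5u/4$. By (4) and (21),
$$J_r(\mathfrak m_\pm)\ge D(\tilde\lambda_\pm)-\tilde\lambda_\pm y_\pm-E\ge p(y_\pm)-E.\tag{22}$$

*Step 3: the output.* Suppose that the algorithm returns $\mathfrak m_0$ in its Step 3. By that test, (22) and (4),
$$J_r(\mathfrak m_0)\ge J^*-\frac{5u}{4\delta}-E+\Lambda u-2\sigma\ge J^*-E.$$
By (17), $J_c(\mathfrak m_0)\ge3\sigma\ge\zeta$, and hence also $J^*\ge p(J_c(\mathfrak m_0))$.

Otherwise, combine (22) with (8) and take convex combinations. For all $q\in[-1,1]$,
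$$J_r(\mathfrak m(q))\ge J^*-\lambda^*y(q)-E-C_p(2u)^{1+\gamma},\qquad J_c(\mathfrak m(q))\ge y(q)\ge-2u.\tag{23}$$
Moreover, $J^*-\lambda^*y(q)\ge p(y(q))\ge p(J_c(\mathfrak m(q)))$. This proves the high-probability statement.

By Lemma 4, the conditional mean of $y(q_\ell)$ is $\zeta$ up to a negligible error. Taking expectations over both cases and over the complement of $\mathcal G$ gives
$$\mathrm{Gap}\le E+C_p(2u)^{1+\gamma}+\mathcal O(\zeta),\qquad\mathrm{Vio}\le-\zeta+\text{negligible}\le0.\tag{24}$$
Since $u=\tilde{\mathcal O}(T^{-1/2})$, the proof is complete. ∎

**Proof of Corollary 6.** Assumption 7 holds because $d^\pi(s)$ is positive and continuous on the compact set of policies. The occupancy measures form a polytope whose vertices come from deterministic policies, and each $\lambda$ has a deterministic Bellman optimal policy $\pi_\lambda^*$ (Puterman, 1994, Chapter 8). Thus $p$ is piecewise affine. Uniqueness of $\lambda^*$ makes it affine on some interval $[-v_0,v_0]$.

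There are finitely many deterministic policies, so $\pi_\lambda^*$ also maximizes $L_{\lambda^*}$ when $\lambda$ is close to $\lambda^*$. We show that it is compatible up to a constant factor.

The optimal occupancy measures for the budgets $\pm v_0$ maximize $L_{\lambda^*}$. If $\lambda^*>0$, their costs equal $\pm v_0$. We can therefore mix $\nu^{\pi_\lambda^*}$, with weight at least $v_0/(1+v_0)$, with one of them to obtain cost $0$. If $\lambda^*=0$, we can do the same to obtain nonnegative cost. The result is optimal for the CMDP, so it equals $\nu^{\pi^*}$. Hence
$$\nu^{\pi_\lambda^*}\le(1+1/v_0)\,\nu^{\pi^*},$$
and Assumption 6 holds after multiplying $\epsilon_{\mathrm{bias}}$ by $1+1/v_0$.

There is a fixed $t>0$ with $M_{\lambda^*}(t)=0$, so Assumption 8(b) holds. Using this $t$ in (11) improves (21) to $E=\mathcal O(\epsilon_{\mathrm{bias}}+\zeta^2)$. Then (24) gives the first claim.

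With budget $T'=\lceil e^{\log^{2/3}T}\rceil$, we have $e^{-\log^{3/2}T'}\le1/T$. The training steps contribute at most $T'/T=T^{-1+o(1)}$ to either average. This gives the second claim.

Finally, $p$ can have a kink at $0$ only if some deterministic policy has $J_c=0$. This confines $c$ to finitely many hyperplanes. For fixed $c$, two vertices of the feasible polytope can tie only for $r$ in finitely many hyperplanes. By Fubini's theorem, uniqueness fails on a null set. ∎

## Appendix D. Lower Bound Analysis

**Proof of Theorem 7.** It suffices to prove each of the three lower bounds $T^{-(1+\alpha)/2}$, $T^{-(1+\gamma)/2}$ and $\epsilon_{\mathrm{bias}}^{(1+\alpha)/(2+\alpha)}$ separately.

*Common construction.* States are pairs $(x,o)\in[-1,1]\times\{-1,1\}$, and actions are $a\in\{0,1\}$. The initial state is uniform. The next $x$ is uniform, and the next $o$ is drawn independently of it, with a mean in $[-1/2,1/2]$ specified below.

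Every transition law, and hence every $d^\pi$, has density in $[1/2,3/2]$ with respect to the uniform law. Thus we may take $\tau=2$ and $C_d=3$. The $x$-marginal of every $d^\pi$ is uniform.

For an exponent $k>0$, put $h(x)=\operatorname{sgn}(x)|x|^k$ and $\varphi(x)=(1,h(x))^\top$. Let
$$\pi_\theta(1|x,o)=\big(1+e^{-\theta^\top\varphi(x)}\big)^{-1},$$
with $\theta_0=0$ and $\beta_\theta$ uniform. Then $\psi_\theta=(a-\pi_\theta(1|s))\varphi(x)$ and
$$F(\theta)\succeq\tfrac14\operatorname{diag}\big(1,\tfrac1{2k+1}\big),$$
so Assumptions 3 and 4 hold.

In each family below, $B_\lambda(x):=Q_\lambda^\pi(s,1)-Q_\lambda^\pi(s,0)$ is the same for all policies that ignore $o$. Therefore
$$A_\lambda^{\pi_\theta}=(a-\pi_\theta(1|s))B_\lambda(x),\qquad\pi_\lambda^*=\mathbf 1\{B_\lambda>0\},$$
and the other action has gap $|B_\lambda|$. If $B_\lambda$ is linear in $\varphi$, then every policy is compatible with error zero.

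We take $\delta=v_0=1/8$ and $r_0=1$. In all families $\lambda^*\le3/2$, and
$$\mathbb E\,g_{\lambda^*}(\hat{\mathfrak m})=\mathrm{Gap}+\lambda^*\,\mathrm{Vio}.$$
It is thus enough to bound the left side from below.

*A two-point bound.* Let $\varepsilon=1/(8\sqrt T)$. Consider two instances, indexed by $b=\pm\varepsilon$, that differ only in the mean of the next $o$. At each state–action pair, this mean is either $b$ or is $0$ in both instances. The KL divergence per step is at most $3\varepsilon^2$. By Pinsker's inequality, the two laws of the output are within total variation distance $1/2$.

Suppose that, on a set of $x$ of probability $P_0$, the instances have opposite optimal actions at their respective multipliers $\lambda^*$, with gaps at least $t$. By (7) and the density bound, the two losses of any mixture sum to at least $P_0t/2$. Consequently, one of the instances has
$$\mathbb E\,g_{\lambda^*}(\hat{\mathfrak m})\ge P_0t/8.\tag{25}$$

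*The margin term.* Take $k=1/\alpha$, $r=\frac12+\frac14(o+ah(x))$ and $c\equiv\frac12$. Let the next $o$ have mean $ab$. Then $\lambda^*=0$, the frontier is constant near $0$, and $B_\lambda=(h+b)/4$.

Since $h^{-1}$ is $\alpha$-Hölder, Assumption 8(a) holds uniformly in $b$. On $\{|h|\le\varepsilon/2\}$, we can apply (25) with $P_0=(\varepsilon/2)^\alpha$ and $t=\varepsilon/8$. This gives $\Omega(T^{-(1+\alpha)/2})$.

*The curvature term.* Take $k=\gamma$, $r=a(\frac12+\frac14h(x))$ and $c=\frac14(1-2a+o)$. Let the next $o$ have mean $b$. Then
$$J_c=\tfrac14\big(1+b-2\Pr(a=1)\big),\qquad B_\lambda=\tfrac14\big(h(x)-2(\lambda-1)\big).$$
A policy in the class that rarely plays action $1$ satisfies Assumption 2. For $|v|\le v_0$, the best policy with budget $v$ plays $1$ exactly when $x\ge4v-b$. Hence
$$p'(v)=-1-\tfrac12h(4v-b),\qquad B_{\lambda^*}=\tfrac14\big(h(x)-h(-b)\big).$$

The function $h$ is $\gamma$-Hölder, which gives (8). Its inverse is Lipschitz on $[-1,1]$, so $M_\lambda(t)\le\min\{1,Ct\}\le(Ct)^\alpha$. Thus Assumption 8(a) holds. On $\{|x|\le\varepsilon/2\}$, we can apply (25) with $P_0=\varepsilon/2$ and $t=(1-2^{-\gamma})\varepsilon^\gamma/4$. This gives $\Omega(T^{-(1+\gamma)/2})$.

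*The approximation term.* Assume $\epsilon_{\mathrm{bias}}>0$. Use the same $k$, $r$ and $c$ as for the margin term, and fix $t\in(0,1/4]$. The set $\{|h|\le t\}$ has probability $t^\alpha$. Divide it into $2T$ intervals of equal length. Let $\xi(x)$ equal $\pm2t$ on each interval and $0$ elsewhere, and let the next $o$ have mean $a\xi(x)$.

Now $B_\lambda=(h+\xi)/4$ and $|B_\lambda|\ge\max\{|h|,t\}/4$. Assumption 8(a) therefore holds uniformly over the signs.

The regression coefficient differs from $(0,1/4)^\top$ by $\mathcal O(\mathbb E|\xi|)$. Hence, for every comparator, the error in (6) is at most $C\,\mathbb E\xi^2=4Ct^{2+\alpha}$. Choose
$$t=\min\Big\{\tfrac14,\big(\epsilon_{\mathrm{bias}}/4C\big)^{1/(2+\alpha)}\Big\},$$
so that every policy is compatible.

Draw the signs independently and uniformly. The learner acts in at most $T$ of the intervals. Given its observations, the signs on the remaining intervals are still uniform, and they determine the optimal actions there. By (7) and the density bound, the loss averaged over the signs is at least
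$$\frac12\cdot\frac{t^\alpha}2\cdot\frac12\cdot\frac t4=\Omega\Big(\epsilon_{\mathrm{bias}}^{\frac{1+\alpha}{2+\alpha}}\Big).$$
Some choice of signs has at least this loss. ∎

## Appendix E. Limitations and Future Work

**Performance During Training.** Theorem 5 concerns the returned mixture, and the policies used during the dual search may be infeasible. We prove a fast rate averaged over all executed policies only in the setting of Corollary 6.

**Regularity.** Theorem 7 shows that the margin and curvature exponents both matter. It does not show that Assumption 7 is necessary, and its instances use a uniform sampling policy. We have not optimized the dependence on $\tau$, $C_d$ or $\mu$.

**Representation of the Output.** A vote stores $K$ parameter vectors and evaluates all of them to choose an action. It remains open whether a single parameterized policy can attain the same rates when the class is rich enough.
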